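# Three-Step Iteration with Arbitrary Nearest Points: A Characterization of Finite-Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

We study the three-step iteration for a multivalued mapping $T$ whose nearest-point mapping $P_T$ is nonexpansive, when the nearest points are chosen arbitrarily. Under a control condition on the coefficients, we prove that the iteration converges in every finite-dimensional normed space, provided that $T$ has a fixed point. In $\ell_1$, and in a suitable renorming of every infinite-dimensional Banach space, it can fail for all coefficients, although $T$ is nonexpansive, hemicompact, and satisfies Condition (A). For the Mann case of the iteration, we show that uniform smoothness can replace uniform convexity in the strong convergence theorems, and we give an explicit bound for the residual.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $X$. We write $CB(K)$ for the nonempty closed bounded subsets of $K$ and $H$ for the Hausdorff metric. For $T:K\to CB(K)$ put

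$$R(x)=d(x,Tx),\qquad P_T(x)=\{y\in Tx:\|x-y\|=R(x)\},\qquad F(T)=\{x:x\in Tx\}.\tag{1.1}$$

For a single-valued nonexpansive mapping, the residuals of the Mann iteration need no geometric assumption on $X$. Ishikawa [1] proved that they tend to zero along bounded orbits if the steps satisfy $\alpha_n\le b<1$ and $\sum\alpha_n=\infty$. Their limit along unbounded orbits was identified in [2], and a rate valid in all normed spaces was obtained in [3]. For multivalued mappings with $Tp=\{p\}$ on $F(T)$, Song and Wang [4] also obtained convergence theorems in general Banach spaces, but they required successive selections $s_n\in Tx_n$ to satisfy

$$\|s_{n+1}-s_n\|\le H(Tx_{n+1},Tx_n)+o(1).\tag{1.2}$$

Shahzad and Zegeye [5] avoided such estimates by assuming that $P_T$ is nonexpansive and selecting any nearest point. Zuo [6] extended their method to the scheme

$$\begin{aligned}z_n&=(1-a_n)x_n+a_ns_n,\\ y_n&=(1-b_n-c_n)x_n+b_nt_n+c_ns_n,\\ x_{n+1}&=(1-\lambda_n)x_n+\alpha_nr_n+\beta_nt_n+\gamma_ns_n.\end{aligned}\tag{1.3}$$

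Here $x_0\in K$, $\lambda_n=\alpha_n+\beta_n+\gamma_n$, each line is a convex combination, and the points $s_n\in P_T(x_n)$, $t_n\in P_T(z_n)$, $r_n\in P_T(y_n)$ are arbitrary. Both [5] and [6] assume that $X$ is uniformly convex. Results on nearest-point trajectories in general spaces, such as [7], concern generic mappings.

We ask whether uniform convexity is the necessary price for giving up (1.2). To our knowledge this question has not been considered.

*Definition 1.1.* A mapping $T:K\to CB(K)$ is *admissible* if all the sets $P_T(x)$ are nonempty and $H(P_T(x),P_T(y))\le\|x-y\|$ for $x,y\in K$.

Recall that $T$ is *hemicompact* if every sequence with $R(x_n)\to0$ has a convergent subsequence. It satisfies *Condition (A)* if $F(T)\neq\emptyset$ and $R(x)\ge f(d(x,F(T)))$ on $K$, where $f:[0,\infty)\to[0,\infty)$ is nondecreasing and vanishes exactly at $0$.

Our control condition is that, for some $c>0$ and all large $n$,

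$$\alpha_n(1-b_n-c_n)+\beta_n(1-a_n)+\gamma_n\ge c\lambda_n,\qquad \lambda_n\le 1-c,\qquad\text{and}\qquad \sum_k\lambda_k=\infty.\tag{1.4}$$

It follows from each of the conditions (i)(a), (ii), and (iii) of [6, Lemma 3.2], and it allows $\lambda_n\to0$. In the Mann case it is Ishikawa's condition, up to finitely many terms.

We prove that, under (1.4), the scheme converges for all admissible mappings with a fixed point, in all equivalent norms, if and only if $\dim X<\infty$ (Theorem 3.5). Thus some geometric assumption is needed even among renormings of Hilbert space. For the Mann iteration, however, this assumption can be uniform smoothness, with no rotundity at all (Theorem 3.6). Both positive results use a feature of $P_T$ that the convexity arguments do not exploit: all points of $P_T(x)$ have the same distance from $x$.

## 2. Preliminaries

The closed unit ball of $X$ is denoted by $B$. The modulus of smoothness is

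$$\rho(\tau)=\sup\left\{\tfrac12(\|u+h\|+\|u-h\|)-1:\ \|u\|=1,\ \|h\|\le\tau\right\}.$$

It is continuous and convex with $\rho(0)=0$, so $\rho(\tau)/\tau$ is nondecreasing. The space is *uniformly smooth* if $\rho(\tau)/\tau\to0$ as $\tau\to0$.

A convex set $\Phi\subset B$ is a *face* if it contains every segment of $B$ whose relative interior meets it.

**Lemma 2.1** (see [8, Section 18]). *Let $\dim X<\infty$. The faces of $B$ are compact. Each $x\in B$ lies in the relative interior of the smallest face $\Phi(x)$ containing it. A face properly contained in another face has smaller dimension.*

**Lemma 2.2.** *Let $T$ be admissible, $x,y\in K$, and $s\in P_T(x)$. Then*

$$\big|R(y)-\|y-s\|\big|\le\|x-y\|.\tag{2.1}$$

*In particular, $R$ is $2$-Lipschitz, $R\le R(x)$ on the segment $[x,s]$, and $\|s-p\|\le\|x-p\|$ for $p\in F(T)$.*

*Proof.* Every point of $P_T(y)$ has distance $R(y)$ from $y$, and $d(s,P_T(y))\le\|x-y\|$. This gives (2.1). The other assertions follow from (2.1), $\|x-s\|=R(x)$, and $R(p)=0$. □

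Consequently $F(T)$ is closed. For $p\in F(T)$, all points produced by (1.3) from step $n$ onward lie within $\|x_n-p\|$ of $p$. Note also that $P_T$ has closed values and a closed graph.

## 3. Main Results

We begin with a fixed point lemma of Kakutani type in which the values need not be convex.

**Lemma 3.1.** *Let $\dim X<\infty$ and let $T$ be admissible with $F(T)\ne\emptyset$. Suppose that $Z\subset K$ is nonempty, compact, and convex, and that $P_T(z)\cap Z\ne\emptyset$ for every $z\in Z$. Then $Z\cap F(T)\ne\emptyset$.*

*Proof.* Suppose that $R>0$ on $Z$. Fix $p\in F(T)$ and $L>d(p,Z)$. Let $\Gamma$ be the set of $L$-Lipschitz paths $g:[0,1]\to K$ with $g(0)=p$ and $g(1)\in Z$. It is nonempty, convex, and compact in the uniform norm.

*Step 1: every $g\in\Gamma$ has a lift $\tilde g\in\Gamma$ with $\tilde g(t)\in P_T(g(t))$ for all $t$.* Given $N$, choose $w_N\in P_T(g(1))\cap Z$. Since the values of $P_T$ are compact, we can choose successively $w_i\in P_T(g(i/N))$ with $\|w_i-w_{i+1}\|\le L/N$, for $i=N-1,\dots,0$. Necessarily $w_0=p$. The polygonal path through these points belongs to $\Gamma$, and its value at $t$ is within $2L/N$ of $P_T(g(t))$. Any cluster point of these paths as $N\to\infty$ is a lift.

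*Step 2: a compact set on which $R$ is constant.* Let $g_0$ minimize $\int_0^1R(g(t))\,dt$ over $\Gamma$. Put

$$\psi=R\circ g_0,\qquad \Gamma_0=\{g\in\Gamma:R\circ g=\psi\}.$$

If $g\in\Gamma_0$ and $0\le\theta\le1$, Lemma 2.2 gives $R\circ((1-\theta)g+\theta\tilde g)\le\psi$. Minimality and continuity force equality. Hence $[g,\tilde g]\subset\Gamma_0$.

Put $\delta=\psi(1)/2>0$ and let $t_*$ maximize $\psi(t)-\delta t$. Since $\psi(0)=0$, both $t_*$ and $R_*=\psi(t_*)$ are positive, and

$$\psi(t_*-\eta)\le R_*-\delta\eta\qquad(0\le\eta\le t_*).\tag{3.1}$$

The set $M=\{g(t_*):g\in\Gamma_0\}$ is compact, and $R=R_*$ on $M$. For $z\in M$ define

$$G(z)=\{(v,f)\in X\times X^*:\ z+v\in P_T(z),\ [z,z+v]\subset M,\ \|f\|\le1,\ f(v)=R_*\}.$$

The lifts show that $G(z)\ne\emptyset$. The graph of $G$ is compact.

*Step 3: a point of lower semicontinuity.* We use the category argument of Fort [9]. Let $O$ range over the closed balls of $X\times X^*$ with rational radii and with centers in a countable dense set. Each set $\{z\in M:G(z)\cap O\neq\emptyset\}$ is closed, so its boundary relative to $M$ is nowhere dense in $M$. By Baire's theorem, some $z\in M$ lies on none of these boundaries. For this point,

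$$d((v,f),G(z'))\to0\quad\text{as }z'\to z\text{ in }M,\qquad\text{for every }(v,f)\in G(z).\tag{3.2}$$

*Step 4: the contradiction.* Write $z=g(t_*)$ with $g\in\Gamma_0$, and put $v=\tilde g(t_*)-z$. Choose $\eta_j\downarrow0$ so that, with $q_j=g(t_*-\eta_j)$, the bounded vectors $h_j=(z-q_j)/\eta_j$ converge to some $h$.

For each positive integer $k$, take a unit functional $f^{(k)}$ norming $kv+h$, and let $f$ be a cluster point of these functionals. Then $f(v)=\|v\|=R_*$, so $(v,f)\in G(z)$. Moreover,

$$\|kv+h\|-f(kv+h)\le f^{(k)}(h)-f(h).$$

We can therefore fix $k$ such that

$$\|kv+h\|-f(kv+h)<\delta.\tag{3.3}$$

For large $j$, the point $u_j=z+k\eta_jv$ lies in $M$. By (3.2) there are $(v_j,f_j)\in G(u_j)$ converging to $(v,f)$. Applying (3.1) and then (2.1), we obtain

$$\begin{aligned}R_*-\delta\eta_j\ge R(q_j)&\ge\|u_j+v_j-q_j\|-\|u_j-q_j\|\\&\ge R_*+\eta_j\big(f_j(kv+h_j)-\|kv+h_j\|\big).\end{aligned}$$

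Subtract $R_*$, divide by $\eta_j$, and let $j\to\infty$. The result contradicts (3.3). □

The next lemma estimates the residual after a Mann step in terms of the residual at any other point.

**Lemma 3.2.** *Let $T$ be admissible, $x,y\in K$, $s\in P_T(x)$, and $r=R(x)>0$. For $0<\alpha<1$, put $x^+=(1-\alpha)x+\alpha s$ and $\theta=(1-\alpha)/(1+\alpha)$. Then*

$$R(x^+)\le(1-\theta)r+\theta\left[R(y)+2\alpha r\,\rho\!\left(\frac{\|x-y\|}{\alpha r}\right)\right].\tag{3.4}$$

*Proof.* Put $v=s-x$ and $h=x-y$. Given $\delta>0$, choose $s^+\in P_T(x^+)$ with $\|s^+-s\|\le\alpha r+\delta$. Let $f$ be a unit functional with $f(s^+-x^+)=R(x^+)$. Since $s^+-x^+=(1-\alpha)v+(s^+-s)$,

$$(1-\alpha)f(v)\ge R(x^+)-\alpha r-\delta.\tag{3.5}$$

By (2.1),

$$\begin{aligned}R(y)&\ge\|s^+-y\|-\|x^+-y\|\\&\ge R(x^+)+f(\alpha v+h)-\|\alpha v+h\|\\&\ge R(x^+)+2\alpha f(v)-\|\alpha v-h\|-\|\alpha v+h\|\\&\ge R(x^+)+2\alpha f(v)-2\alpha r-2\alpha r\,\rho\big(\|h\|/(\alpha r)\big).\end{aligned}$$

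Multiply by $1-\alpha$, insert (3.5), and let $\delta\to0$. This gives

$$(1+\alpha)R(x^+)\le2\alpha r+(1-\alpha)\big[R(y)+2\alpha r\,\rho\big(\|h\|/(\alpha r)\big)\big],$$

which is (3.4). □

**Theorem 3.3.** *Let $X$ be finite-dimensional, with any norm, and let $T$ be admissible with $F(T)\ne\emptyset$. If (1.4) holds, then every sequence generated by (1.3) converges to a fixed point of $T$.*

*Proof.* The sequence is bounded. Let $\Omega$ be its set of cluster points. For $q\in F(T)$, the limit $\Delta(q)=\lim\|x_n-q\|$ exists and equals $\|x-q\|$ for every $x\in\Omega$. Hence $\Delta$ attains its minimum at some $p\in F(T)$. It suffices to prove that $\Delta(p)=0$. Otherwise, after a translation and a dilation, we may assume that $p=0$ and $\Delta(p)=1$.

Discard finitely many terms and put $\kappa=c/3$. We claim that one of the pairs $(y_n,r_n)$, $(z_n,t_n)$, $(x_n,s_n)$, denoted by $(u_n,w_n)$, satisfies

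$$\begin{aligned}x_{n+1}&\in(1-\lambda_n)x_n+\kappa\lambda_nw_n+(1-\kappa)\lambda_n\|x_n\|B,\\u_n&\in\kappa x_n+(1-\kappa)\|x_n\|B.\end{aligned}\tag{3.6}$$

If $\lambda_n=0$, take $(x_n,s_n)$. Otherwise one of the three summands in (1.4) is at least $\kappa\lambda_n$. For the corresponding pair, the weight of $w_n$ in $x_{n+1}$ is at least $\kappa\lambda_n$, and the weight of $x_n$ in $u_n$ is at least $\kappa$. This proves the claim.

Choose $x\in\Omega$ for which $\Phi=\Phi(x)$ has maximal dimension, and let $x_{n_j}\to x$. Let $m_j>n_j$ be the first index such that

$$\pi_j=\prod_{n_j\le n<m_j}(1-\lambda_n)\le\tfrac12.$$

By (1.4), this index exists and $\pi_j\ge\kappa/2$. Iterating (3.6) gives

$$x_{m_j}\in\pi_jx_{n_j}+\kappa(1-\pi_j)\operatorname{conv}\{w_n:n_j\le n<m_j\}+(1-\kappa)(1-\pi_j)\|x_{n_j}\|B.$$

By Carathéodory's theorem, the middle term can be written with at most $\dim X+1$ of the points $w_n$. One of them, say $w_{k_j}$, then has weight at least $\nu=\kappa/(2\dim X+2)$. Also, $x_{n_j}$ has weight greater than $1/2$ in $x_{k_j}$, because $k_j<m_j$. Thus

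$$x_{m_j}\in\nu x_{n_j}+\nu w_{k_j}+(1-2\nu)\|x_{n_j}\|B,\qquad u_{k_j}\in\nu x_{n_j}+(1-\nu)\|x_{n_j}\|B.$$

Passing to a subsequence, we obtain $x'\in\Omega$, $u\in K$, and $w\in P_T(u)\cap B$ with

$$x'\in\nu x+\nu w+(1-2\nu)B,\qquad u\in\nu x+(1-\nu)B.\tag{3.7}$$

The face $\Phi(x')$ contains $x$ and $w$. By Lemma 2.1 and maximality it equals $\Phi$. Hence $w\in\Phi$.

Since $x$ lies in the relative interior of $\Phi$, there is $\varepsilon_0\in(0,1)$ with $x-\varepsilon_0\Phi\subset(1-\varepsilon_0)\Phi$. Put $\varepsilon=\nu\varepsilon_0$ and $Z=K\cap\varepsilon\Phi$. This set is compact and convex, and it contains $\varepsilon x$. Both $x$ and $u$ belong to $\nu x+(1-\nu)B$, so

$$\|x-z\|\le1-\varepsilon,\qquad\|u-z\|\le1-\varepsilon\qquad(z\in Z).\tag{3.8}$$

Given $z\in Z$, choose $z'\in P_T(z)$ with $\|w-z'\|\le\|u-z\|\le1-\varepsilon$. Lemma 2.2 gives $\|z'\|\le\|z\|\le\varepsilon$. Therefore

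$$w=\varepsilon\,\frac{z'}{\varepsilon}+(1-\varepsilon)\,\frac{w-z'}{1-\varepsilon}$$

is a convex combination of two points of $B$. As $w\in\Phi$, we get $z'/\varepsilon\in\Phi$, that is, $z'\in Z$.

Lemma 3.1 now provides a fixed point $q\in Z$. By (3.8), $\Delta(q)=\|x-q\|<1$, contrary to the choice of $p$. □

**Theorem 3.4.** *Let $X$ be an infinite-dimensional Banach space. For a suitable equivalent norm there are a bounded closed convex set $K\neq\{0\}$ and a nonexpansive mapping $T:K\to CB(K)$ such that:*

(a) *$P_T=T$, $F(T)=\{0\}$, and $R(x)=\|x\|/4$ on $K$. In particular, $T$ is admissible and hemicompact and satisfies Condition (A).*

(b) *For all coefficients in (1.3) and every $x_0\in K\setminus\{0\}$, the nearest points can be chosen so that $R(x_n)\ge R(x_0)/2$ for all $n$, and no subsequence of $\{x_n\}$ converges weakly to $0$.*

*For $X=\ell_1$ the usual norm can be kept, and the values of $T$ are then proximinal.*

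*Proof.* As with the classical shift of the simplex in $\ell_1$, mass will be moved to new coordinates. The difficulty is to make all branches of $T$ have exactly the same displacement.

*Step 1: the branches.* Let $E$ be a vector space with algebraic basis $e_0,e_1,\dots$ and coordinate functionals $\xi_0,\xi_1,\dots$. Put

$$\varphi=\sum_{k\ge0}\xi_k,\qquad N(x)=\max\Big\{\sum_k\xi_k(x)^+,\ \sum_k\xi_k(x)^-\Big\}.$$

Matching positive with negative coordinates shows that the unit ball of the norm $N$ is

$$W=\operatorname{conv}\{\pm e_k,\ e_j-e_k:\ j,k\ge0\}.$$

On $W$ we have $|\varphi|\le1$ and $|\varphi-\xi_m|\le1$. Suppressing the argument $x$ in the functionals, define $T_0x=\frac12x+\frac{\varphi}4e_0$ and, for $m\ge1$,

$$T_mx=\frac x2+\Big(\frac\varphi4-\frac{\xi_m}2\Big)e_m+\max\Big\{\frac\varphi4-\frac{\xi_m}2,\ \frac{\xi_m}2\Big\}e_0.\tag{3.9}$$

Let $T_m'$ and $T_m''$ be the linear maps obtained by using the first and the second entry of the maximum. They agree with $T_m$ on the half-spaces $\xi_m\le\varphi/4$ and $\xi_m\ge\varphi/4$, respectively. For $j,k\ne m$, both send $e_j-e_k$ to $\frac12(e_j-e_k)$, and

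$$\begin{aligned}T_m'e_k&=\tfrac12e_k+\tfrac14e_m+\tfrac14e_0,&T_m'e_m&=\tfrac14(e_m-e_0),&T_m'(e_k-e_m)&=\tfrac12(e_k+e_0),\\T_m''e_k&=\tfrac12e_k+\tfrac14e_m,&T_m''e_m&=\tfrac14e_m+\tfrac12e_0,&T_m''(e_k-e_m)&=\tfrac12(e_k-e_0).\end{aligned}$$

Thus $T_m'$ and $T_m''$ map $W$ into itself. So does $T_0$.

*Step 2: the norm.* We place $E$ in $X$ so that $\varphi$ and the $\xi_m$, $m\ge1$, extend to uniformly bounded functionals, and so that on $E$

$$|\varphi|,\ |\varphi-\xi_m|\le\|\cdot\|\le N,\qquad\|T_0\|,\ \|T_m'\|,\ \|T_m''\|\le1.\tag{3.10}$$

In $\ell_1$, with unit vectors $u_{-1},u_0,u_1,\dots$, take $e_k=(u_{-1}+u_k)/2$. The usual norm equals $N$ on $E$, so these requirements hold.

In general, $X$ contains a normalized basic sequence $(u_k)_{k\ge0}$ by Mazur's theorem [10, Theorem 1.a.5]. Extend its coordinate functionals to $u_k^*\in X^*$ with $\|u_k^*\|\le C$. Set

$$e_0=u_0,\qquad e_m=u_0+u_m,\qquad\varphi=u_0^*,\qquad\xi_m=u_m^*\qquad(m\ge1).$$

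Let $V=(3C)^{-1}B$, and take $U=\overline{\operatorname{conv}}(W\cup V)$ as the new unit ball. Since $V\subset U\subset2B$, the new norm is equivalent to the old one.

On $V$ we have $|\varphi|,|\xi_m|\le1/3$. Hence $|\varphi|,|\varphi-\xi_m|\le1$ on $U$. Moreover, each of $T_0,T_m',T_m''$ sends $x\in V$ to a point $(x+w)/2$, where $w\in E$ has coefficients whose absolute values sum to at most $1$. Such a point belongs to $U$. These maps therefore preserve $U$, and (3.10) follows.

In both cases $T_m$ is nonexpansive on $E$, as one sees by splitting a segment at the hyperplane $\xi_m=\varphi/4$.

*Step 3: the domain and the displacement.* Let

$$K_0=\Big\{x\in E:\ \xi_k\ge0\ (k\ge0),\quad\varphi\le1,\quad\sum_{k\ge1}\xi_k\le\varphi/2\Big\}.$$

On $K_0$ we have $\|x\|=\varphi(x)$, and $\xi_0\ge\varphi/2\ge\xi_m$ for $m\ge1$. For $x\in K_0$ and $m\ge1$, the coordinates of $T_mx$ are nonnegative, and

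$$\varphi(T_mx)=\varphi-\min\{\xi_m,\varphi/4\},\qquad\sum_{k\ge1}\xi_k(T_mx)\le\frac{\varphi-\xi_m}2\le\frac{\varphi(T_mx)}2.\tag{3.11}$$

Thus $T_mK_0\subset K_0$. Clearly $T_0K_0\subset K_0$ as well.

Put $v=x-T_mx$. If $m\ge1$ and $\xi_m\le\varphi/4$, then the $m$th coordinate of $v$ is $\xi_m-\varphi/4\in[-\varphi/4,0]$, while the others are nonnegative with sum $\varphi/4$. If $m\geq1$ and $\xi_m\ge\varphi/4$, or if $m=0$, then all coordinates of $v$ are nonnegative with sum $\varphi/4$. In each case the upper bound for $\|v\|$ in (3.10) coincides with one of the lower bounds, and

$$\|x-T_mx\|=\varphi(x)/4=\|x\|/4\qquad(m\ge0).\tag{3.12}$$

Let $K$ be the closure of $K_0$, extend the branches by continuity, and define

$$Tx=\{T_mx:m\ge0\}.$$

Then $T$ is nonexpansive, $T0=\{0\}$, and (3.12) holds on $K$. For $x\in K$ we have $\xi_m(x)\ge0$ and $\sum_{m\ge1}\xi_m(x)\le1/2$, so $\xi_m(x)\to0$. For $m\geq1$ and $k\ne m$,

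$$\xi_m(T_mx-T_kx)=\varphi(x)/4-\xi_m(x)/2.$$

If $x\ne0$, it follows that $(T_mx)_m$ has no Cauchy subsequence. Hence $Tx$ is closed, and (a) is proved.

In the $\ell_1$ construction, $T_mx-T_0x-\frac14\varphi(x)e_m\to0$. Also, for $z\in\ell_1$ and $b\ge0$,

$$\lim_m\|z-be_m\|=\|z-\tfrac b2u_{-1}\|+\tfrac b2\ge\|z\|.$$

Thus $\lim_m\|z-T_mx\|\ge\|z-T_0x\|$. The distance from $z$ to $Tx$ is therefore attained, so $Tx$ is proximinal.

*Step 4: the orbit.* Choose $\delta_n>0$ with $3\sum\delta_n\le\varphi(x_0)/2$. Whenever step $n$ requires a point of $P_T(u)$, take $T_mu$ with $m\ge1$ and $\xi_m(u)\le\delta_n$. By (3.11), its $\varphi$-value is at least $\varphi(u)-\delta_n$. The three lines of (1.3) then give $\varphi(x_{n+1})\ge\varphi(x_n)-3\delta_n$. Hence $\varphi(x_n)\ge\varphi(x_0)/2$ for all $n$, which proves (b). □

**Theorem 3.5.** *Fix coefficients satisfying (1.4). For a real Banach space $X$, the following are equivalent.*

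(a) *$X$ is finite-dimensional.*

(b) *For every equivalent norm and every admissible $T$ with $F(T)\ne\emptyset$, all sequences (1.3) converge strongly to fixed points of $T$.*

(c) *For every equivalent norm and every admissible $T$ with $F(T)\ne\emptyset$, all sequences (1.3) satisfy $\liminf_n d(x_n,Tx_n)=0$.*

*Proof.* Theorem 3.3 shows that (a) implies (b). Continuity of $R$ shows that (b) implies (c). Theorem 3.4 shows that (c) implies (a). □

We turn to the Mann case of (1.3):

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ns_n,\qquad s_n\in P_T(x_n).\tag{3.13}$$

Put $\sigma_n=\sum_{k<n}\alpha_k(1-\alpha_k)$.

**Theorem 3.6.** *Let $T$ be admissible and let $\{x_n\}$ satisfy (3.13). For every $p\in K$, every $\tau\in(0,1/2]$, and every $n$ with $\sigma_n>0$,*

$$R(x_n)\le R(p)+\frac{\|x_0-p\|}{\tau}\left(2\rho(\tau)+\frac6{\sigma_n}\right).\tag{3.14}$$

*If $X$ is uniformly smooth and $\sigma_n\to\infty$, then $R(x_n)\to\inf_KR$. If, in addition, $F(T)\ne\emptyset$ and $T$ is hemicompact or satisfies Condition (A), then $\{x_n\}$ converges strongly to a fixed point of $T$.*

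*Proof.* Fix $\ell>0$, put $\kappa=2\rho(\tau)/\tau$, and define

$$U_n(D)=R(p)+\frac\ell\tau+\kappa D+\ell\exp\Big(\frac D\ell-\frac{\sigma_n}4\Big).$$

We prove by induction on $n$, simultaneously for all $D\geq0$ and all sequences (3.13) with the given coefficients, that

$$\|x_0-p\|\le D\quad\Longrightarrow\quad R(x_n)\le U_n(D).\tag{3.15}$$

For $n=0$, use $R(x_0)\le R(p)+2D$ and $2D\le\ell e^{D/\ell}$.

Assume (3.15) for $n$, and write $\alpha=\alpha_n$ and $r=R(x_n)$. The residuals are nonincreasing by Lemma 2.2. The inductive step is therefore immediate if $\alpha\in\{0,1\}$ or $r\le R(p)+\ell/\tau$. In the remaining case,

$$R(p)+2D\ge r>R(p)+\ell/\tau,$$

so $D>\ell$ and $\ell/r<\tau$. Start a second sequence (3.13) at

$$x_0'=p+(1-\alpha\ell/D)(x_0-p).$$

Given $\delta>0$, choose its selections so that $\|s_k'-s_k\|\le\|x_k'-x_k\|+\delta$. Then $\|x_n'-x_n\|\le\alpha\ell+n\delta$, and $R(x_n')\le U_n(D-\alpha\ell)$ by the inductive hypothesis.

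Apply Lemma 3.2 with $x=x_n$ and $y=x_n'$, and let $\delta\to0$. Since $2\alpha r\rho(\ell/r)\le\kappa\alpha\ell$, we get

$$\begin{aligned}R(x_{n+1})&\le(1-\theta)U_n(D)+\theta\big[U_n(D-\alpha\ell)+\kappa\alpha\ell\big]\\&=R(p)+\frac\ell\tau+\kappa D+\ell\exp\Big(\frac D\ell-\frac{\sigma_n}4\Big)\big[1-\theta(1-e^{-\alpha})\big].\end{aligned}$$

Now $\theta\ge(1-\alpha)/2$ and $1-e^{-\alpha}\ge\alpha/2$. The last bracket is thus at most $e^{-\alpha(1-\alpha)/4}$, which completes the induction.

If $x_0=p$, then (3.14) follows from monotonicity of the residuals. Otherwise take $D=\|x_0-p\|$ and $\ell=4D/\sigma_n$ in (3.15), and use $4\le2/\tau$.

Suppose that $X$ is uniformly smooth and $\sigma_n\to\infty$. Letting $n\to\infty$ and then $\tau\to0$ in (3.14) gives $\lim R(x_n)\le R(p)$ for every $p\in K$. Hence $R(x_n)\to\inf_KR$.

If $F(T)\neq\emptyset$, this limit is zero, and either of the last two hypotheses yields $\liminf d(x_n,F(T))=0$. For $j,k\ge n$ we have $\|x_j-x_k\|\le2d(x_n,F(T))$. The sequence is therefore Cauchy, and $R$ vanishes at its limit. □

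*Remark 3.7.* Estimate (3.14) gives new information in the uniformly convex setting of [5, 6] as well. In $L^q[0,1]$, $2\le q<\infty$, the usual argument with the modulus of convexity gives $R(x_n)=O(\sigma_n^{-1/q})$. Here $\rho(\tau)\le(q-1)\tau^2/2$. If $F(T)\ne\emptyset$ and $\sigma_n\ge24$, the choice $\tau^2=6/((q-1)\sigma_n)$ gives

$$d(x_n,Tx_n)\le2\,d(x_0,F(T))\sqrt{\frac{6(q-1)}{\sigma_n}}.$$

This is the order obtained in [3] for single-valued mappings, and it is optimal in the worst case. Indeed, $L^q[0,1]$ contains a Euclidean plane. For a given $n$, the rotation of this plane with $\|Tx-x\|^2=\|x\|^2/(2\sigma_n)$ satisfies $\|x_n\|^2\ge\|x_0\|^2/2$, and hence $R(x_n)\ge\|x_0\|/(2\sqrt{\sigma_n})$.

*Remark 3.8.* The example in $\ell_1$ satisfies every hypothesis of [6, Theorems 3.3 and 3.4] except uniform convexity. It also shows that (1.2) cannot simply be omitted in general Banach spaces. In the renormed examples the values are closed and bounded and $P_T=T$, but we do not claim that they are proximinal in the whole space.

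Three cases are not decided here: Theorem 3.3 under the conditions (i)(b), (i)(c), (i)(d), or (iv) of [6] when (1.4) fails; the full scheme (1.3) in uniformly smooth spaces; and compact domains in arbitrary infinite-dimensional spaces.
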